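# Two-Commodity Flow in a Planar Acyclic Grid Is as Hard as Dense Linear Programming

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Itai reduced linear programming to directed two-commodity flow, and Ding, Kyng, and Zhang made the reduction nearly linear. Their networks are not planar. Here a system of $m$ equations in $n$ nonnegative variables, with $L$-bit integer coefficients, is reduced in $O(mnL)$ time to two-commodity flow in a subgraph of a square grid. The edges point east or south, all capacities are 1, and the four sides of the square are the sources and terminals. If the solutions form a nonempty polytope, it is linearly isomorphic to the set of maximum flows. The reduction also transfers solutions of high accuracy.

Among reductions to planar networks that read each variable from one edge, the size is optimal in the worst case. Such reductions need quadratic size even for some sparse systems.

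**KEY WORDS AND PHRASES:** grid, linear programming, multicommodity flow, P-complete, planar graph, separator

## 1. Introduction

The difficulty of two-commodity flow depends on the network. In undirected graphs there is a max-flow min-cut theorem, due to Hu [11], and an $O(|V|^3)$ algorithm, due to Itai [12]. For directed graphs Itai [12, Theorem 3.1] proved that the problem is polynomially equivalent to linear programming. Since linear programming is now known to be in P [13], what matters is the cost of the reduction and the class of networks it needs.

The best published reduction is that of Ding, Kyng, and Zhang [4]. It turns a program with $N$ nonzero $L$-bit coefficients into a network with $O(NL)$ edges. The capacities are polynomial in $N$, $2^L$, and the radius of the feasible region. As in [12], the graph is unrestricted.

Planar networks have offered a possible way around these results. In them, single-commodity minimum-cost flow with polynomially bounded data takes nearly linear time [6]. For several commodities, cut conditions suffice in undirected planar graphs with all terminals on one face [18] and in certain balanced planar acyclic networks [16]. Dong, Goranci, Li, Sachdeva, and Ye [7] solve planar two-commodity flow to high accuracy in $\tilde O(|E|^{3/2})$ time. On the negative side, Naves [17] proved that *integer* two-commodity flow is NP-complete in planar acyclic graphs with the terminals on the outer face. We know of no earlier reduction from linear programming to real-valued two-commodity flow in planar graphs.

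We show that Itai's theorem holds for networks that are at once planar, acyclic, and of unit capacity, with all four terminals on the outer face. A subgraph of the directed square grid suffices. An $m\times n$ system with $L$-bit entries yields a grid of area $O(mnL)$, with no assumption on the size of its solutions. A grid is specified by two bits per square, so the output is longer than the dense input by only a constant factor. For dense programs we thus match the edge count of [4] within a much smaller class of networks.

It follows that the grid problem is P-complete, and that a nearly linear high-accuracy algorithm for it would solve dense, polynomially bounded programs in nearly linear time. For sparse programs our networks are larger than those of [4]. Section 4 shows that this is unavoidable in planar networks if each variable is read from one edge.

Several ingredients are borrowed. Splitting equations into bits, and coupling two commodities on a saturated edge, come from [12]. Naves [17] uses directed cuts to keep paths in their rows and columns. Face potentials are a standard tool for planar flow [9]. De Loera and Onn [3] and Průša and Werner [19] prove universality for other families of polytopes, and [19] also passes through elementary equations and planar drawings. The new ingredient is a set of grid pieces in which two real-valued commodities copy, cross, and add numbers without any source or terminal in the interior.

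## 2. Flow in a Grid

**2.1 DEFINITIONS.** A *flow* in a directed network with sources $s_1,s_2$ and terminals $t_1,t_2$ assigns to each edge $e$ a nonnegative vector $f(e)=(f_1(e),f_2(e))$. The sum $f_1(e)+f_2(e)$ is at most the capacity of $e$, and $f_i$ is conserved at every vertex other than $s_i$ and $t_i$. Let $F_i$ be the net outflow of commodity $i$ at $s_i$. The problem 2CF is to maximize the *value* $F_1+F_2$.

Divide a rectangle into unit squares. A *grid network* is obtained as follows.

1. Choose as edges some of the unit segments that separate two squares. Each has capacity 1.
2. Direct the horizontal edges east and the vertical edges south.
3. Identify the ends of edges on the north side to form $s_1$. Likewise the south side forms $t_1$, the west side $s_2$, and the east side $t_2$.

The network is planar and acyclic, with $s_1,s_2,t_1,t_2$ on the outer face. Its *area* is that of the rectangle. By conservation, the edges at $s_i$ and $t_i$ carry only commodity $i$.

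Let $F^*$ be the number of edges leaving the two sources. No flow has value above $F^*$. A flow of value $F^*$ is *full*.

**2.2 FIVE BOXES.** A *box* is a piece of grid described by an array of letters, one for each square. The segment between two neighboring squares is an edge exactly when their letters differ. Figure 1 shows the boxes we use. In each of them, the squares bearing a given letter form a connected region.

```
 unit    crossing    junction     cover        packing

                      C N D      C N D D    C N G D D D D
                      W N D      W Z E E    W P Q E E E E
          C N D       W Z E      W Z P E    W P Q Z Z Z E
 C D      W Z E       A S E      W W P E    A R R R H S B
 A B      A S B       A S B      A A B B    A A A A H S B
```
FIG. 1

A flow in a box obeys the capacities and conserves both commodities at the interior lattice points. Put $\Delta=\{(p,q):p,q\ge0,\ p+q\le1\}$. Write $X\to Y$ if a square with letter $Y$ lies immediately above, or immediately to the right of, a square with a different letter $X$.

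**LEMMA 2.1.** *The flows in a box correspond bijectively to the assignments of points of $\mathbb R^2$ to its letters such that $A=(0,0)$ and $Y-X\in\Delta$ whenever $X\to Y$. An edge between $X$ and $Y$ carries $Y-X$.*

PROOF. Give flow zero to the segments that are not edges. At an interior lattice point, one can walk from the southwest square to the northeast square across the two entering segments or across the two leaving segments. Conservation says that the two sums of flows agree. On a rectangle, this holds at all interior points exactly when the flow is the difference of a function on the squares. That function is constant on the region of each letter, and it is unique once $A$ is fixed. Nonnegativity and the capacities say that the differences lie in $\Delta$. Q.E.D.

In particular, $X\to Y$ implies $X\le Y$ in both coordinates.

An edge that touches the boundary of a box is a *pin*. The pins on one side form a *port*, except that the packing box has two north ports and two south ports. Writing $X|Y$ for the pin between $X$ and $Y$, these are

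- north left $\{C|N,\ N|G\}$ and north right $\{G|D\}$;
- south left $\{A|H\}$ and south right $\{H|S,\ S|B\}$.

A flow is *regular* if every north or south port carries $(1,0)$ in total and every west or east port carries $(0,1)$ in total. The *first* pin of a port is its leftmost or lowest one, and the *value* of the port is the amount on that pin. Thus a port with one pin has value 1. We write $v_N,v_S,v_W,v_E$ for the values of the two-pin ports.

**LEMMA 2.2.** *The unit box has exactly one regular flow. The regular flows of the other boxes satisfy:*

(a) *crossing: $v_S\le v_N$ and $v_W\le v_E$;*

(b) *junction: $v_S=v_N=v_W=v_E$;*

(c) *cover: $v_N+v_W\ge v_E$;*

(d) *packing: $v_S+v_W\le v_N$.*

*In each case, if the values that appear are chosen in $[0,1]$ so that equality holds throughout, then exactly one regular flow has these values.*

PROOF. In the first four boxes, regularity means
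$$A=(0,0),\quad B=(1,0),\quad C=(0,1),\quad D=(1,1),$$
$$S=(v_S,0),\quad N=(v_N,1),\quad W=(0,v_W),\quad E=(1,v_E),$$
for the letters that occur. This settles the unit box. In the existence checks below we list only the differences that are not of the form $(t,0)$ or $(0,t)$ with $0\le t\le1$.

*Case* (a). The inequalities follow from $S\le Z\le N$ and $W\le Z\le E$. Under equality, $Z=(v_S,v_W)$ is forced and feasible.

*Case* (b). As in (a), $v_S\le v_N$ and $v_W\le v_E$. From $W\to N$ we get $v_N+1-v_W\le1$, and from $S\to E$ we get $1-v_S+v_E\le1$. Hence
$$v_S\le v_N\le v_W\le v_E\le v_S .$$
If the common value is $x$, then $Z=(x,x)$. The differences $N-W=(x,1-x)$ and $E-S=(1-x,x)$ lie in $\Delta$.

*Case* (c). Put $x=v_N$, $y=v_W$, $z=v_E$. Since $B\le P\le E$, the first coordinate of $P$ is 1, and then $W\to P$ gives $P=(1,y)$. From $W\le Z\le P$ and $Z\le N$ we get $Z=(t,y)$ with $t\le x$. Now $Z\to E$ gives $1-t+z-y\le1$, so
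$$z\le t+y\le x+y .$$
Equality forces $t=x$, and then $E-Z=(1-x,x)\in\Delta$.

*Case* (d). Put $x=v_S$, $y=v_W$, $z=v_N$. Regularity means
$$A=(0,0),\quad H=(1,0),\quad S=(1+x,0),\quad B=(2,0),\quad W=(0,y),$$
$$C=(0,1),\quad N=(z,1),\quad G=(1,1),\quad D=(2,1),\quad E=(2,v_E).$$
From $A\le R\le H$ and $R\le P\le N$ we get $R=(t,0)$ with $t\le z$. From $S\le Z$ and $W\le P\le Q\le Z$ we get $Z\ge(1+x,y)$. Thus $R\to Z$ gives
$$x+y\le t\le z .$$

Suppose $x+y=z$. Then $R=(z,0)$ and $Z=(1+x,y)$. The same chains give $P=(z,y)$ and $Q=(q,y)$ for some $q$. Since $Q\le G$, we have $q\le1$, and $Q\to E$ then forces $q=1$ and $v_E=y$. The flow is therefore unique. It exists because
$$Q-R=(1-z,y),\qquad Z-R=(1-y,y),\qquad Z-H=(x,y)$$
all lie in $\Delta$. Q.E.D.

*Note.* The double width of the packing box is essential. In the other boxes all points lie in $[0,1]^2$, and replacing every nonintegral coordinate by $\frac12$ preserves the conditions of Lemma 2.1. Those boxes alone could never force a value such as $\frac14$.

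**2.3 ASSEMBLIES.** An *assembly* is a rectangular array of positions, with an even number of columns, filled with boxes. Columns $2j-1$ and $2j$ form a *double column*. A packing box fills one row of a double column, and touches neither the border nor another packing box. Every other box fills one position.

Each east or south port that faces another port is joined to it by a *connector* of one of two kinds.

- A *link* joins the first pins by a directed path. If both ports have second pins, it joins these by a disjoint path. An unmatched second pin is left dangling and carries no flow.
- A *break* merges the pins of the outgoing port into a single edge, and splits that edge into the pins of the incoming port.

A flow in an assembly is regular if it is regular in every box. Regular flows of two neighboring boxes extend through a link exactly when the two port values agree. They always extend through a break. In both cases the extension is unique.

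To *close* an assembly, merge or split each port on its border into a single edge, as in a break. Attach these edges to $s_1$ on the north, $t_1$ on the south, $s_2$ on the west, and $t_2$ on the east. We count them as connectors too. With $r$ rows and $c$ columns, $F^*=r+c$.

**LEMMA 2.3.** *After subdivision of edges, a closed assembly with $r$ rows and $c$ columns is a square grid network of side $O(r+c)$.*

PROOF. Use coordinates (east, south), and let $T$ be a large even constant. Put the box in position $(i,j)$ at the point $T\,(i(2,4)+j(2,1))$. Put a packing box midway between the points of its two positions. Join the points of boxes with facing ports by straight segments. This drawing is an affine image of the array, so the segments meet only at their ends.

The directions of the segments are $(2,1)$, $(2,4)$, and $(2,4)\pm(1,\frac12)$, all strictly southeast. At each box the segments arrive in the order of its west and north ports, and leave in the order of its south and east ports. Hence, for large $T$, the connectors can be drawn disjointly along their segments, each by one or two staircase paths. A merge is a lattice point with two entering edges, and a split is one with two leaving edges. There are finitely many local configurations, so one $T$ serves for all.

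Finally, prolong the west border edges due west, and similarly on the other sides, until they reach an enclosing square. These rays point out of the parallelogram occupied by the array and are disjoint. Q.E.D.

Every regular flow of a closed assembly is full. The next lemma gives the converse, with an error bound.

**LEMMA 2.4.** *Suppose a flow in a closed assembly has value at least $F^*-\varepsilon$. Then, in each coordinate, the total on every north or south port is within $4\varepsilon$ of $(1,0)$, and the total on every west or east port is within $4\varepsilon$ of $(0,1)$. In particular, full flows are regular.*

PROOF. We have $F_1\ge c-\varepsilon$ and $F_2\ge r-\varepsilon$. A port carries the same total as its connector.

The first $i$ rows receive at most $i$ units of commodity 2 from $s_2$, and deliver at least $i-\varepsilon$ units to $t_2$. All connectors between rows $i$ and $i+1$ lead into row $i+1$. Together they therefore carry at most $\varepsilon$ of commodity 2. Each row starts with between $1-\varepsilon$ and $1$ units, gains at most $\varepsilon$, and loses at most $\varepsilon$. So every connector within a row carries between $1-2\varepsilon$ and $1+\varepsilon$ of commodity 2.

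The rest of the proof concerns commodity 1. The same argument applies to double columns. At most $\varepsilon$ passes from one double column to the next, and at each level the two southbound connectors of a double column together carry between $2-2\varepsilon$ and $2+\varepsilon$.

Fix a double column and a maximal run of rows in which it has no packing box. The left connector entering the run comes from a border edge or from a pin $A|H$, so it carries at most 1. The right connector leaving the run leads to a border edge or to a pin $G|D$, so it also carries at most 1. Hence the left connector leaving the run carries at least $1-2\varepsilon$.

Along the run, the left column gains at most $\varepsilon$ from the west. It therefore loses at most $3\varepsilon$ to the right column, and each of its southbound connectors carries between $1-3\varepsilon$ and $1+\varepsilon$. Each southbound connector on the right then carries between $1-3\varepsilon$ and $1+4\varepsilon$. Q.E.D.

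## 3. Linear Programming in a Grid

Let $A$ be an $m\times n$ integer matrix and $b$ an integer vector, with all entries less than $2^L$ in absolute value, where $L\ge1$. Put
$$\mathcal P=\{x\ge0: Ax=b\}.$$
Let $K\ge1$ be an integer, which fixes a scale, and put $M=mnL+K$. Time is measured on a random access machine with words of logarithmic length.

**3.1 TILE SYSTEMS.** A *tile system* is a rectangular array of square tiles. Some of the sides shared by two tiles carry a variable with range $[0,1]$. Each tile imposes linear equations with rational coefficients on the variables on its own sides.

The *type* of a tile specifies which sides carry variables and which equations are imposed. Types are taken from a fixed finite list, namely those occurring in the next proof. Each of them, taken alone, has a solution. A *$\delta$-solution* of the system gives the variables values in $[0,1]$ and satisfies every equation to within $\delta$.

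**LEMMA 3.1.** *In $O(M)$ time one can construct a tile system with $O(\sqrt M)$ rows and columns, and variables $\xi_1,\dots,\xi_n$ on horizontal sides, such that $x=2^K(\xi_1,\dots,\xi_n)$ has the following properties.*

(a) *Every solution is determined by $x$, and $x\in\mathcal P$.*

(b) *Every $x\in\mathcal P$ with $\|x\|_1\le2^{K-1}-1$ comes from a solution.*

(c) *For a $\delta$-solution, $\|Ax-b\|_\infty=O(2^{K+L}M\delta)$.*

PROOF. Put $a_{i0}=-b_i$ and $\xi_0=2^{-K}$. The equations become $\sum_{j=0}^n a_{ij}\xi_j=0$. Write
$$a_{ij}=\sum_{l=0}^{L-1}a_{ijl}\,2^l,\qquad a_{ijl}\in\{-1,0,1\}.$$
Use columns $0,\dots,n+1$, and one row for each pair $(i,l)$ in lexicographic order.

For $j\le n$, each tile of column $j$ has a copy of $\xi_j$ on its north side and, except in the last row, copies it to its south side. In row $(i,l)$ the tile also imposes
$$y_{j+1}=y_j+a_{ijl}\,\xi_j .$$
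Here $y_j$ and $y_{j+1}$ lie on its west and east sides, except that $y_0$ is the constant $\frac12$. The row thus delivers $\frac12+\sigma_{il}$ to the last column, where $\sigma_{il}=\sum_j a_{ijl}\xi_j$.

The last tile of row $(i,l)$ imposes
$$h_{l+1}=\tfrac12\,(h_l+y_{n+1}).$$
Here $h_l$ and $h_{l+1}$ lie on its north and south sides, except that for each $i$ both $h_0$ and $h_L$ are the constant $\frac12$. Eliminating the intermediate variables leaves
$$0=\sum_l2^{l-L}\sigma_{il}=2^{-L}\sum_j a_{ij}\xi_j. \tag{1}$$

To produce $\xi_0$, add $\lceil K/(n+2)\rceil$ rows on top. Let a path of $K$ tiles wind through them and end above column 0. Its first tile outputs $\frac12$, and each later tile outputs half its input. These rows impose nothing on $\xi_1,\dots,\xi_n$.

All variables are determined by $\xi_1,\dots,\xi_n$, so (1) gives (a). Under the hypothesis of (b) we have $\sum_{j=0}^n\xi_j\le\frac12$. Then every $y_j$, and hence every $h_l$, lies in $[0,1]$. This gives (b).

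The array has $r$ rows and $c$ columns with $rc=O(M)$. We make it nearly square by folding, as is customary in circuit layout [14]. Suppose $r\ge c$; the other case is symmetric. Let $q=\lceil\sqrt{rc}\,\rceil$, and cut the array into strips of $q$ rows. Place the strips side by side, rotating every second one through $180^\circ$. Rejoin the variables that were cut by nested U-shaped paths of copying tiles, and fill the rest with empty tiles. The result has at most $3q$ rows and $2q$ columns. Its solutions correspond bijectively to the old ones.

For (c), two copies of a variable differ by $O(\delta)$ times the number of tiles between them. There are $O(M)$ tiles, and each copies at most one of the $\xi_j$. So each row delivers $\frac12+\sigma_{il}+O(M\delta)$. Errors in the last column are halved at every step, so they too remain $O(M\delta)$. Thus (1) holds to within $O(M\delta)$. Multiply by $2^{K+L}$. Q.E.D.

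**3.2 FROM TILES TO BOXES.** A crossing box allows values to increase. We prevent this by letting each variable travel around a closed curve.

**LEMMA 3.2.** *There is an even constant $k$ with the following property. Each tile type has a $k\times k$ assembly, called its block, with a designated port in row or column $k/2$ on each side that carries a variable. Reading the values of the designated ports is a bijection from the regular flows of the block to the solutions of the tile.*

PROOF. We first rewrite the equations of the tile in the two forms
$$u+v=w,\qquad u=1,$$
using auxiliary variables that lie in $[0,1]$ and are determined by the original ones.

Clear denominators, and move terms so that both sides of each equation have nonnegative integer coefficients. Divide by a power of two, $2^p$, that exceeds the sum of all coefficients and constants. Obtain $2^{-p}$, and $2^{-p}v$ for each variable $v$, by repeated equations $u+u=w$. Form the two sides by adding these quantities one at a time; no partial sum exceeds 1. Zero is defined by $u+u=u$, and equality of the two sides is written $u+0=w$.

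Now make a drawing in a square. For each equation $u+v=w$, place a cover box and a packing box. Assign $u,v,w$ to the ports with values $v_N,v_W,v_E$ in the cover, and to those with values $v_S,v_W,v_N$ in the packing box. For each equation $u=1$, place a unit box and assign $u$ to one of its ports. Assign each variable of the tile to the middle of its side of the square.

For each variable draw an oriented closed curve that avoids the boxes and passes near every place assigned to that variable. Join the curve to each such place by a short stub that crosses nothing. The curves may cross one another and themselves, transversally, at finitely many double points. At a crossing the two outgoing branches are consecutive in the cyclic order. By twisting a small neighborhood of the crossing, we may therefore make one strand pass northward and the other eastward. This orientation is only a bookkeeping device and is unrelated to the direction of flow.

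Make the drawing rectilinear on a sufficiently fine $k\times k$ array, with the packing boxes aligned with double columns. As there are finitely many types, one even $k$ serves for all. Put a crossing box at every crossing and a junction at every other position on a curve or stub. Link consecutive boxes along curves and stubs, and link each stub to its assigned port. A stub that reaches a side of the square ends in the designated port. Fill the remaining positions with unit boxes, and make all remaining connectors breaks.

Consider a regular flow. By Lemma 2.2(a) and (b), the port values never decrease along an oriented curve. The curve is closed, so they are constant on it and on its stubs. This gives each variable a value. A unit box enforces $u=1$. By Lemma 2.2(c) and (d), a cover and a packing box together enforce $u+v=w$. Hence the values solve the equations.

Conversely, for any solution, equality holds in Lemma 2.2 at every box. Each box then has exactly one regular flow with the required values, and these flows extend uniquely through the connectors. Q.E.D.

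We shall use Hoffman's theorem [10]: for a fixed feasible system of linear equations and inequalities, there is a constant $\kappa$ such that any point violating each constraint by at most $\eta$ is within distance $\kappa\eta$ of a solution.

**LEMMA 3.3.** *A tile system with at most $q$ rows and columns can be converted in $O(q^2)$ time into a square grid network of side $O(q)$. Each variable is read as the flow on one edge, of commodity 1 for a horizontal side and of commodity 2 for a vertical side. This reading is a bijection from full flows to solutions. It takes a flow of value at least $F^*-\varepsilon$ to an $O(\varepsilon)$-solution.*

PROOF. Replace each tile by its block. Link the designated ports that face each other, and use breaks elsewhere between blocks. Since $k$ is even, the result is an assembly. Close it and apply Lemma 2.3. Read each variable on the first path of its link.

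By Lemma 2.4 the full flows are the regular flows. By Lemma 3.2 these correspond bijectively to the solutions.

Now let $f$ have value at least $F^*-\varepsilon$. The regular flows of a block form a nonempty polytope. By Lemma 2.4, the restriction of $f$ to the block violates each of its defining constraints by at most $4\varepsilon$. There are finitely many different blocks, so by Hoffman's theorem the restriction is within $O(\varepsilon)$ of a regular flow, with an absolute constant. The values read from $f$ lie in $[0,1]$ and therefore satisfy the equations of that tile to within $O(\varepsilon)$. Q.E.D.

**3.3 FROM LINEAR PROGRAMMING TO GRID FLOW.** The lemmas combine to give the main result.

**THEOREM 3.1.** *Let $A$ be an $m\times n$ integer matrix and $b$ an integer vector, with entries less than $2^L$ in absolute value. Let $\mathcal P=\{x\ge0:Ax=b\}$, let $K\ge1$ be an integer, and let $M=mnL+K$. In $O(M)$ time one can construct a square grid network of area $O(M)$, with edges $e_1,\dots,e_n$, such that the map*
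$$x(f)=2^K\,(f_1(e_1),\dots,f_1(e_n))$$
*has the following properties.*

(a) *It maps the full flows injectively into $\mathcal P$. Its image contains every $x\in\mathcal P$ with $\|x\|_1\le2^{K-1}-1$.*

(b) *If $f$ has value at least $F^*-\varepsilon$, then $x(f)\ge0$ and $\|Ax(f)-b\|_\infty=O(2^{K+L}M\varepsilon)$.*

(c) *For $K=4mnL$, the area is $O(mnL)$, and a full flow exists if and only if $\mathcal P\ne\emptyset$. If moreover $\mathcal P$ is nonempty and bounded, the map is a linear bijection from the set of maximum flows onto $\mathcal P$.*

PROOF. Parts (a) and (b) follow from Lemmas 3.1 and 3.3.

For (c), let $\rho=\min(m,n)$. A vertex $x$ of $\mathcal P$ has at most $\rho$ nonzero coordinates. By Cramer's rule and Hadamard's inequality, each is at most $\rho^{\rho/2}2^{\rho L}$. Hence
$$\|x\|_1\le2^{\rho^2+\rho L}\le2^{2mnL}\le2^{K-1}-1 .$$
A nonempty $\mathcal P$ has a vertex, and a bounded $\mathcal P$ is the convex hull of its vertices. Now apply (a), noting that the maximum flows are the full flows whenever a full flow exists. Q.E.D.

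**COROLLARY 3.4.** *Deciding whether a grid network has a full flow is P-complete under logarithmic-space reductions.*

PROOF. Linear feasibility is P-hard [5] and belongs to P [13]. In our construction each tile is determined by index arithmetic and one signed bit of the input. The later steps are local substitutions and the drawing of straight rays. All of this takes logarithmic space. Q.E.D.

**COROLLARY 3.5.** *Let $\gamma\ge1$. Suppose that in every grid network of area $S$, a flow of value within $\varepsilon$ of the maximum can be found in $S^\gamma\log^{O(1)}(S/\varepsilon)$ time. Suppose that $\mathcal P$ contains a point with $\|x\|_1\le R$, where $R\ge1$ is given and $R,2^L\le(mn)^{O(1)}$. Then, for $0<\delta<1$, a vector $x\ge0$ with $\|Ax-b\|_\infty\le\delta$ can be found in $(mn)^\gamma\log^{O(1)}(mn/\delta)$ time.*

PROOF. Take $K=1+\lceil\log_2(R+1)\rceil$. By Theorem 3.1(a), the maximum value is $F^*$. Apply Theorem 3.1(b), with $\varepsilon$ a small constant times $\delta/(2^{K+L}M)$. Q.E.D.

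For dense programs with $m=\Theta(n)$, the best known bound is essentially $n^\omega$, where $\omega$ is the exponent of matrix multiplication [2, 21]. So if the exponent $3/2$ of [7] were lowered below $\omega/2$, even for grid networks only, that bound would improve for the systems of Corollary 3.5.

The theorem also carries over to two other planar problems. The integer version of the first was shown to be NP-complete by Naves [17].

**COROLLARY 3.6.** *In Theorem 3.1(a) and (c), the full flows can be realized as either of the following sets, in a planar unit-capacity network with $O(M)$ edges and all terminals on the outer face.*

(a) *The flows of value $F^*$ in a directed network with only two terminals $p,q$, where one commodity goes from $p$ to $q$ and the other from $q$ to $p$.*

(b) *The flows in an undirected network that meet two given demands and have at most a given cost, where every edge has cost 1 per unit of flow.*

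PROOF. (a) Identify $s_1$ with $t_2$ to form $p$, and $s_2$ with $t_1$ to form $q$. These are adjacent sides of the square, so the graph stays planar. The value is $F^*$ exactly when the north edges are saturated by commodity 1, the west edges are saturated by commodity 2, the east edges carry no commodity 1, and the south edges carry no commodity 2. These are the full flows.

(b) Forget the directions, and demand $F_i=\deg s_i=\deg t_i$. Regard $f_i(e)$ as signed, positive in the original direction. The capacity constraint is then $|f_1(e)|+|f_2(e)|\le1$. The demands force each edge at $s_i$ or $t_i$ to carry one unit of commodity $i$ in its original direction, and nothing else.

Let $\varphi$ be the sum of the east and south coordinates of a lattice point. It increases by 1 along every edge. By conservation, $\sum_e(f_1(e)+f_2(e))$ equals a constant $\Lambda$: the sum of $\varphi$ over the ends of edges on the south and east sides, minus its sum over the ends on the north and west sides. Hence the cost $\sum_e(|f_1(e)|+|f_2(e)|)$ is at most $\Lambda$ exactly when all $f_i(e)\ge0$. Q.E.D.

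*Notes.* (1) Without costs, the networks in (b) are covered both by Hu's theorem [11] and by the Okamura–Seymour theorem [18]. Unit costs are enough to make them encode all linear programs.

(2) An inequality $\sum_ja_{ij}x_j\le b_i$, and in particular a bound on an objective function, needs no slack column in $A$. In Lemma 3.1, replace $h_L=\frac12$ by $h_L=u/2$, where $u$ is a new variable on the east side of that tile. One extra column of tiles serves all such inequalities.

## 4. Lower Bounds for Planar Networks

In this section a network is any planar directed two-commodity network, with arbitrary finite real capacities and arbitrarily placed terminals. It *represents* a polytope $\mathcal P\subseteq\mathbb R^n$ if $\mathcal P$ is the image of its set of maximum flows under a map
$$x_j=\lambda_jf_{i_j}(e_j)+\mu_j,\qquad j=1,\dots,n,$$
with real constants $\lambda_j\ne0$ and $\mu_j$. Theorem 3.1(c) gives such a representation with $O(mnL)$ edges.

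The maximum flows form a face of the polytope of all flows. Let $U$ be the linear space parallel to this face. It is defined by the conservation equations and by the homogeneous forms of the inequalities that are tight on the whole face. Each of the latter concerns a single edge, and reads $g_1(e)=0$, $g_2(e)=0$, or $g_1(e)+g_2(e)=0$.

Define $\pi(g)_j=\lambda_jg_{i_j}(e_j)$. If the represented polytope is $\{x\ge0:Ax=b\}$ and contains a strictly positive point, then
$$\pi(U)=\ker A. \tag{2}$$

**THEOREM 4.1.** *There is a constant $c_0$ with the following property. Whenever $2\le m\le n/2$ and $mL\ge c_0\log_2n$, some $m\times n$ system with $L$-bit entries defines a nonempty polytope whose planar representations all have $\Omega(mnL)$ edges.*

PROOF. Take $A=[\,I\ \ B\,]$ and $b=(1,\dots,1)$. The first row and first column of $B$ consist of ones, and its other entries are arbitrary in $\{0,\dots,2^L-1\}$. Each such system defines a polytope with a strictly positive point. The number of systems is
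$$2^{L(m-1)(n-m-1)}\ge2^{mnL/8}.$$
If two of the kernels differ by a scaling of coordinates, then $B'=D_1BD_2$ for nonsingular diagonal matrices $D_1,D_2$. The first row and column then force $B'=B$.

Suppose that all these polytopes have representations with at most $S\le mnL$ edges. Ignoring isolated vertices, there are $2^{O(S)}$ planar multigraphs with at most $S$ edges, since the number of planar maps grows only exponentially [20]. There are $2^{O(S)}$ choices of directions, terminals, and tight inequalities, and at most $(2S)^n$ choices of the pairs $(i_j,e_j)$. By (2), these choices determine $\ker A$ up to scaling. Therefore
$$mnL/8\le O(S)+n\log_2(2S).$$
For large $c_0$ the last term is at most $mnL/16$. Hence $S=\Omega(mnL)$. Q.E.D.

For sparse systems we adapt a partition argument used for codes with planar constraints [1]. We need two known results.

(i) Gallager [8]: there is a $\theta>0$ such that, for infinitely many $n$, some $(n/2)\times n$ zero-one matrix $A$ has three ones per column and six per row, and every nonzero solution of $Ax\equiv0\pmod 2$ has more than $\theta n$ ones.

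(ii) Lipton and Tarjan [15]: if a planar graph has $\nu$ vertices with nonnegative weights of total at most 1, and $0<\eta\le1$, then deleting some $O(\sqrt{\nu/\eta})$ vertices leaves no component of weight greater than $\eta$.

**THEOREM 4.2.** *For infinitely many $n$ there is a system in $n$ variables, whose matrix has $3n$ ones and no other nonzero entries, that defines a nonempty polytope whose planar representations all have $\Omega(n^2)$ edges.*

PROOF. Take $A$ from (i) and $b=(1,\dots,1)$. The solution set is bounded and contains $(\frac16,\dots,\frac16)$, so (2) applies. The real kernel of $A$ has dimension at least $n/2$.

Every nonzero vector in this kernel has more than $\theta n$ nonzero coordinates. Indeed, its support contains that of an integer kernel vector with coprime entries, and that vector remains nonzero modulo 2.

Consider a representation with $S$ edges. Subdivide every edge $e$ by a new vertex of weight $|\{j:e_j=e\}|/n$, and give the original vertices weight zero. By (ii), there is a set $X$ of $O(\sqrt S)$ original vertices and edges whose removal leaves components of weight at most $\theta/2$. Group the components greedily into $q\le2/\theta+1$ classes, each of weight at most $\theta$. Every edge outside $X$ belongs to one class.

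Impose on $g\in U$ the following linear conditions, at most $2q|X|$ in number:

- $g(e)=(0,0)$ for every edge $e\in X$;
- at every original vertex in $X$, the edges of each class have zero net flow of each commodity.

Suppose $g$ satisfies them. Its restriction to one class, extended by zero, again lies in $U$. The conditions on single edges are preserved. Conservation holds at vertices in $X$ by assumption. At a vertex outside $X$, all incident edges outside $X$ belong to one class, so conservation is inherited from $g$.

The image of this restriction under $\pi$ lies in $\ker A$ and has at most $\theta n$ nonzero coordinates. It is therefore zero. Summing over the classes gives $\pi(g)=0$. Thus $\pi$ vanishes on a subspace of $U$ of codimension at most $2q|X|$, and
$$n/2\le\dim\pi(U)\le2q|X|=O(\sqrt S).$$
Q.E.D.

## 5. Conclusions

Directed two-commodity flow encodes linear programming without crossing edges, directed cycles, large capacities, or interior terminals. For dense programs these restrictions cost only a constant factor in the number of edges. For sparse programs they can square the size of a representation. The lower bounds concern representations as defined in Section 4, and do not exclude reductions that recover the solution in another way. Table I compares the reductions.

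**TABLE I. REDUCTIONS FROM LINEAR PROGRAMMING TO 2CF**

| Result | Network | Capacities | Edges |
|---|---|---|---|
| Itai [12], as analyzed in [4] | general | exponential | $O(N^2L^2)$ |
| Ding, Kyng, and Zhang [4] | general | $\mathrm{poly}(N,2^L,R)$ | $O(NL)$ |
| Theorem 3.1 | planar acyclic grid | 1 | $O(mnL)$ |
| Theorem 4.1 (dense, worst case) | any planar representation | arbitrary | $\Omega(mnL)$ |
| Theorem 4.2 ($N=3n$, $L=1$) | any planar representation | arbitrary | $\Omega(n^2)$ |

*Notes.* The matrix is $m\times n$ with $N$ nonzero $L$-bit entries, and $R$ bounds the norm of the solutions. Theorem 4.1 assumes $2\le m\le n/2$ and $mL\ge c_0\log_2 n$.
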